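\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nustrict}{\nu^\text{strict}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SEP}{\operatorname{SEP}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Fourth-Root Barrier for Safe Feature Elimination\\ in Non-Negative Least-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe feature elimination uses an approximate solution of a non-negative least-squares problem to prove that some coordinates of the exact solution vanish. We ask how accurate the approximation must be in the worst case. Suppose the data are normalized, a dual feasible point with slack $\rho$ is known, and a feature has slack $\gamma$ at the dual optimum. The dual line search of Folberth and Becker eliminates the feature once the primal suboptimality is of order $\rho^2\gamma^4$, although order $\gamma^2$ suffices to guess the answer. We show that between these thresholds safe elimination is equivalent to testing linear separability, up to constant factors in the parameters. Consequently, a strongly polynomial rule that lowers either exponent exists if and only if linear programming is strongly polynomial. The same holds for certifying uniqueness. If success is required only when the solution is unique and every zero feature has slack at least $\gamma$, lowering either exponent takes $\Omega(N^\omega)$ arithmetic operations in dimension $N$, where $\omega$ is the matrix multiplication exponent, and $N^{\omega+o(1)}$ operations reach order $\gamma^2$. Finally, in a parallel arithmetic model with polynomial width and unlimited preprocessing of the matrix, lowering either exponent takes $\Omega(\sqrt{N/\log N})$ rounds, whereas the line search takes $O(1)$.
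\end{abstract}

\section{Introduction}

Safe feature elimination began with the work of El Ghaoui et al.\ on the lasso \cite{EVR}. Its most widely used form is the sphere test of Fercoq et al.\ \cite{FGS}, which encloses the dual optimum in a ball whose radius is set by a duality gap. Folberth and Becker \cite{FB} adapted this test to non-negativity constraints and used it to certify that non-negative least-squares (NNLS) problems have unique solutions. A first-order solver supplies only a primal point, so they obtain a dual point by a line search from the residual toward a strictly dual feasible point. Their experiments show that the resulting certificates lag behind the true primal error because of the dual point. They propose stronger tests and a stronger line search as future work.

Several refinements are available. Dantas et al.\ \cite{DSF} replace the line search with a translation, and ask whether a better direction or a different approach can match the exact dual optimum. For the lasso, Massias et al.\ \cite{MGS} extrapolate past residuals. The RYU ball \cite{TEDH} at least halves the squared radius obtained from a given primal-dual pair, and Ndiaye et al.\ \cite{NFS} bound the number of iterations after which screening succeeds. These are all upper bounds. We know of no earlier result that limits what an arbitrary safe rule, with full access to the data, can deduce efficiently from an accurate primal point.

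In this paper we find such a limit. Write the primal suboptimality as $\eta^2/2$, let $\rho$ be the slack of the strictly dual feasible point, and let $\gamma$ be the slack of a feature at the dual optimum. For normalized data the line search succeeds when $\eta\le\rho\gamma^2/28$, so the slacks it can resolve scale as the fourth root of the suboptimality. Our main result is that for $\rho\gamma^2\lesssim\eta\lesssim\gamma$, safe elimination is equivalent to testing linear separability with margin of order $\rho\gamma^2/\eta$. The line search therefore stops working, up to a constant factor, where this margin drops below one and the separability problem ceases to be trivial. The construction behind the equivalence also gives the three complexity results in the abstract. All of them are worst-case statements about deterministic rules.

The closest earlier results concern other certification tasks. Mangasarian and Shiau \cite{MS} showed that residual error bounds for monotone complementarity problems need a square-root term. Megiddo \cite{Meg} showed that finding an optimal basis from a primal optimal solution alone, in strongly polynomial time, would make linear programming strongly polynomial. Demmel et al.\ \cite{DDM} related guaranteed condition estimation to testing whether a matrix product is zero. Kornowski and Shamir \cite{KS} proved lower bounds for finding a linear separator when the matrix is hidden behind an oracle; our rules see the whole matrix. We credit the individual techniques where they are used.

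Section \ref{sec:prelim} defines safe rules, and Section \ref{sec:ls} analyzes the line search. Section \ref{sec:sep} proves the equivalence with separability. Sections \ref{sec:lp}, \ref{sec:mm} and \ref{sec:fixed} treat linear programming, strictly complementary problems, and preprocessing.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $\one$ is the all-ones vector, and $\Delta$ is the probability simplex. Let $A\in\reals^{m\times n}$ have columns, or features, $a_i$. The NNLS problem and its dual are
$$
p^\ast=\min_{x\ge0}\ F(x)=\max_{A^T\nu\ge0}\ g(\nu),\qquad
F(x)=\tfrac12\|Ax-b\|^2,\quad g(\nu)=-\tfrac12\|\nu\|^2-\ip b\nu .
$$
Every solution $x^\ast$ gives the same dual optimum $\nu^\ast=Ax^\ast-b$, and $x_i^\ast\ip{a_i}{\nu^\ast}=0$ for all $i$. In particular $\|Ax^\ast\|^2+\|\nu^\ast\|^2=\|b\|^2$. We call $\ip{a_i}{\nu^\ast}$ the \emph{margin} of feature $i$. Expanding the squares gives
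\begin{equation}\label{eq:gap}
F(x)-g(\nu)=\tfrac12\|Ax-b-\nu\|^2+\ip{Ax}{\nu}.
\end{equation}

An \emph{input} is a tuple $(A,b,\hat x,\nustrict,\rho,\gamma)$ such that
\begin{itemize}
\item $\|b\|\le1$ and $\|a_i\|\le1$ for all $i$;
\item $\|\nustrict\|\le1$ and $A^T\nustrict\ge\rho\one$;
\item $\hat x\ge0$ and $\rho,\gamma\in(0,1]$.
\end{itemize}
Put $\nu'=A\hat x-b$. We say that $\hat x$ is \emph{$\eta$-accurate} if $F(\hat x)-p^\ast\le\eta^2/2$. By \eqref{eq:gap} this implies
\begin{equation}\label{eq:acc}
\|\nu'-\nu^\ast\|\le\eta,\qquad \ip{A\hat x}{\nu^\ast}\le\eta^2/2 .
\end{equation}

A \emph{safe rule} is a deterministic algorithm that, on every input, returns a set of features that vanish in all solutions. It has \emph{tolerance $\eta$} at $(\rho,\gamma)$ if it returns every feature of margin at least $\gamma$ whenever $\hat x$ is $\eta$-accurate. The rule must remain safe when $\hat x$ is inaccurate. If an accuracy $\eta<\gamma/2$ could be taken on trust, the test $\ip{a_i}{\nu'}\ge\gamma/2$ would suffice.

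Likewise, a \emph{uniqueness certifier} answers ``unique'' or ``unknown'', and is never wrong. It has tolerance $\eta$ if it answers ``unique'' whenever $\hat x$ is $\eta$-accurate and the features of margin less than $\gamma$ are linearly independent. The procedure of \cite{FB}, a safe rule followed by a rank test on the surviving features, inherits the tolerance of the rule.

\section{The Tolerance of the Dual Line Search}\label{sec:ls}

The line search of \cite{FB} takes the least $t\ge0$ for which $\hat\nu=(1-t)\nu'+t\nustrict$ is dual feasible. With $\epsilon=F(\hat x)-g(\hat\nu)$ we have $\|\hat\nu-\nu^\ast\|\le\sqrt{2\epsilon}$. The sphere test, which returns feature $i$ when $\ip{a_i}{\hat\nu}>\sqrt{2\epsilon}\,\|a_i\|$, is therefore safe. The whole rule costs $O(mn)$ operations, and squaring removes the square roots.

\begin{theorem}\label{thm:ls}
The dual line search followed by the sphere test has tolerance $\rho\gamma^2/28$.
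\end{theorem}

\begin{proof}
Let $\hat x$ be $\eta$-accurate with $\eta=\rho\gamma^2/28$. Put $D=3\eta/\rho$, so that $\eta\le D<\gamma^2/9$. By \eqref{eq:acc} we have $A^T\nu'\ge-\eta\one$, and hence $t\le\eta/(\eta+\rho)$. Thus $\|\hat\nu-\nu^\ast\|\le\eta+2t\le D$. Apply \eqref{eq:gap} to $(x^\ast,\hat\nu)$ and use $\ip{Ax^\ast}{\nu^\ast}=0$ to get
$$
\epsilon\le\tfrac12\eta^2+\tfrac12D^2+D\le2D .
$$
A feature of margin at least $\gamma$ has $\ip{a_i}{\hat\nu}-\sqrt{2\epsilon}\,\|a_i\|\ge\gamma-D-2\sqrt D\ge\gamma-3\sqrt D>0$.
\end{proof}

\section{Safe Feature Elimination and Linear Separability}\label{sec:sep}

\subsection{Hiding a System of Inequalities Near $\hat x$}

We build an NNLS problem in which the fate of one feature depends on whether a system $C^Tz\ge H^T\theta$ is solvable. The central block resembles the reduction of least-distance programming to NNLS in \cite[Chapter 23]{LH}. The choice of scales is what matters here: the point $\hat x$ will be accurate to order $\rho\gamma^2\|z\|$ if a solution $z$ exists, and wrong by order $\gamma$ if there is a robust certificate that none does.

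Let $C\in\reals^{d\times q}$, let $H$ also have $q$ columns, and suppose that $\theta$ and all columns of $C$ and $H$ have norm at most $1$. Fix $\mu\in(0,1]$, $\rho\le1/4$ and $\gamma\le\mu^2/800$. Set
$$
\zeta=400\gamma/\mu^2\le\tfrac12,\qquad \kappa=4\rho\zeta\le\tfrac12 .
$$
For $\hat y\ge0$ with $\one^T\hat y\le1/2$, define
\begin{equation}\label{eq:gadget}
\bar A=\begin{bmatrix}
1&4\rho\one^T&1\\ 0&C&0\\ 0&\kappa H&0\\ 0&\kappa\one^T&-1\\ 0&0&32\gamma
\end{bmatrix},\qquad
\hat x=\begin{bmatrix}1\\ \hat y\\ 0\end{bmatrix},\qquad
r'=\begin{bmatrix}0\\0\\-\zeta\theta\\0\\1\end{bmatrix},\qquad
\bar b=\bar A\hat x-r'.
\end{equation}
The columns of $\bar A$ have norm at most $2$, and $\|\bar b\|\le4$. So $A=\bar A/4$, $b=\bar b/4$ and $\nustrict=e_1$ give a valid input. We call its last feature the \emph{target}.

\begin{lemma}\label{lem:gadget}
Assume that $\hat y=0$ or $H^T\theta=\one$.
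\begin{enumerate}
\item[(a)] Suppose $C^Tz\ge H^T\theta$, $\hat y^T(C^Tz-H^T\theta)=0$, and $\eta_0:=\rho\zeta^2\|z\|\le\gamma$. Then $\hat x$ is $\eta_0$-accurate and the target has margin at least $\gamma$.
\item[(b)] Suppose some $y\in\Delta$ has $\|Cy\|\le\kappa$ and $\theta^THy\ge\mu$. Then the target coordinate is positive in every solution.
\end{enumerate}
\end{lemma}

\begin{proof}
We work with $(\bar A,\bar b)$, whose dual optimum is $r^\ast=4\nu^\ast$. Let $\bar a$ be the last column of $\bar A$.

(a) Let $r=r'+(0,\kappa\zeta z,0,0,0)$. Then
$$
\bar A^Tr=\big(0,\ \kappa\zeta(C^Tz-H^T\theta),\ 32\gamma\big)\ge0,\qquad \ip{\bar A\hat x}{r}=0 .
$$
By \eqref{eq:gap}, the pair $(\hat x,r)$ has gap $\frac12(\kappa\zeta\|z\|)^2=\frac12(4\eta_0)^2$. After rescaling, this shows that $\hat x$ is $\eta_0$-accurate. It also gives $\|r-r^\ast\|\le4\eta_0$, so the margin is $\ip{\bar a}{r^\ast}/16\ge(32\gamma-8\eta_0)/16\ge\gamma$.

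(b) Suppose that $x^\ast=(\xi,\hat y+w,0)$ is a solution, and put
$$
u=\xi-1+4\rho\one^Tw,\qquad S=\kappa\one^Tw,\qquad T=\kappa\theta^THw .
$$
Then $r^\ast=(u,\ Cw,\ \kappa Hw-\zeta\theta,\ S,\ 1)$. We have $T\le S$, because either $H^T\theta=\one$, or else $w\ge0$ and $H^T\theta\le\one$.

We first bound $S$ from below. Let $t=\mu/(12\rho)$, so that $\kappa t=\zeta\mu/3$. The feasible point $(1-\mu/3,\ \hat y+ty,\ 0)$ has residual $(0,\ tCy,\ \kappa tHy-\zeta\theta,\ \kappa t,\ 1)$. Comparing it with $x^\ast$ gives
$$
-\zeta T\le\tfrac12\|r^\ast\|^2-\tfrac12\|r'\|^2\le\tfrac32(\kappa t)^2-\zeta\mu\kappa t=-\zeta^2\mu^2/6 .
$$
Hence $S\ge T\ge\zeta\mu^2/6>64\gamma$.

Next we bound $u$ from above. Optimality gives $\ip{r^\ast}{\bar A(x^\ast-x)}\le0$ for all $x\ge0$. For $x=(0,\hat y,0)$ this reads
$$
u(1+u)+\|Cw\|^2+\|\kappa Hw\|^2-\zeta T+S^2\le0 .
$$
So $u\le\zeta T\le S/2$. Therefore $\ip{\bar a}{r^\ast}=u-S+32\gamma<0$, which contradicts the dual feasibility of $r^\ast$.
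\end{proof}

The matrices of interest in \cite{FB} are underdetermined and of full rank. We can arrange this by appending to $\bar A$ the columns $e_1+e_j+e_m$, $1\le j\le m$, which span $\reals^m$ together with the first column. Indeed, $r^\ast_m\ge1$ and $\|r^\ast\|^2\le1+\zeta^2$, so $|r_j^\ast|\le1/2$ for $j<m$. Also $r_1^\ast\ge0$. The new features thus have margin at least $1/32\ge\gamma$, and they change neither $\nu^\ast$ nor the solutions.

\subsection{A Small Example}

Take $H=\one^T$, $\theta=\mu=1$, $\hat y=0$ and $160000\rho\gamma\le1$. If $C=[\,1\ \ 1\,]$, then (a) applies with $z=1$. The point $\hat x$ is $160000\rho\gamma^2$-accurate, and the target has margin at least $\gamma$. If $C=[\,1\ \ {-1}\,]$, then (b) applies and the target cannot be eliminated.

The two matrices differ only in the sign of one entry, in a row where $\nu'$ and $\nustrict$ vanish. The line search and sphere test compute the same numbers for both, so they keep the target in both. Theorem \ref{thm:ls} is therefore tight up to a constant for small $\rho$ and $\gamma$. A better rule has to find out something about $C$, and we now determine what.

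\subsection{The Equivalence}

For a matrix $C$ with columns of norm at most $1$, let $\dist(C)=\min_{y\in\Delta}\|Cy\|$. When positive, this is the largest margin by which a hyperplane through the origin keeps all the columns on one side. For $\sigma>\tau$, the problem $\SEP(\sigma,\tau)$ is to answer ``far'' if $\dist(C)\ge\sigma$ and ``near'' if $\dist(C)\le\tau$. Either answer is allowed in between.

\begin{theorem}\label{thm:equiv}
Put $\sigma=\rho\gamma^2/\eta$ and $\tau=\rho\gamma$. All tolerances below are at $(\rho,\gamma)$.
\begin{enumerate}
\item[(i)] Let $\rho\le1/4$, $\gamma\le1/800$ and $\eta\le\gamma$. One call to a safe rule of tolerance $\eta$ solves $\SEP(160000\sigma,1600\tau)$. One call to a uniqueness certifier of tolerance $\eta$ solves $\SEP(320000\sigma,1600\tau)$. The matrix passed to the call has only $O(q)$ more non-zero entries than $C\in\reals^{d\times q}$.
\item[(ii)] Let $\rho\gamma^2\le\eta\le\gamma/12$. There is a safe rule of tolerance $\eta$ that uses $O(mn)$ operations and one call to $\SEP(\sigma/136,\tau/12)$ on an $(m+1)\times(n+2)$ matrix.
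\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use \eqref{eq:gadget} with $H=\one^T$, $\theta=\mu=1$ and $\hat y=0$, so that $\kappa=1600\tau$. Answer ``far'' exactly when the rule returns the target.

Suppose $\dist(C)\ge160000\sigma$, and let $v$ be the point of $C\Delta$ nearest the origin. Then $z=v/\|v\|^2$ satisfies $C^Tz\ge\one$, and $\eta_0=160000\rho\gamma^2/\|v\|\le\eta$. By Lemma \ref{lem:gadget}(a) the rule must return the target. If $\dist(C)\le\kappa$, then by Lemma \ref{lem:gadget}(b) it must not.

For a certifier, replace $C$ by $C'=\frac12\left[\begin{smallmatrix}C\\ \kappa I\end{smallmatrix}\right]$, a lifting similar to one in \cite{DHR}. Then $\dist(C')\ge\dist(C)/2$, and $\dist(C')\le\kappa$ whenever $\dist(C)\le\kappa$. Also duplicate the target column, which changes neither $p^\ast$ nor $\nu^\ast$. The features other than the two targets are linearly independent. In the far case, (a) shows that the certifier must answer ``unique''. In the near case, (b) gives a positive weight that can be divided arbitrarily between the two targets, so it must not.

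(ii) If $\|A\hat x\|>2$, then $\hat x$ is not $\eta$-accurate and we return nothing. Otherwise define
$$
v_0=0,\qquad v_i=a_i/\rho-A\hat x\quad(1\le i\le n),\qquad v_{n+1}=-A\hat x .
$$
These vectors have norm at most $M=3/\rho$. Let $\ell(v)=(\ip{\nu'}{v}+\gamma^2/4)/\eta$, and let $C$ have columns
$$
c_i=\frac{(v_i,\ \ell(v_i))}{2\max\{M,|\ell(v_i)|\}},\qquad 0\le i\le n+1 .
$$
If the answer for $C$ is ``far'', return all $i$ with $\ip{a_i}{\nu'}\ge\gamma/2$. Otherwise return nothing. For the analysis, let $w=\nu^\ast-\nu'=Ax^\ast-A\hat x$.

The output is safe if $\|w\|<\gamma/2$, so suppose $\|w\|\ge\gamma/2$. Since $\rho\one^Tx^\ast\le\ip{\nustrict}{Ax^\ast}\le1$, the vector $w$ is a convex combination of $v_1,\dots,v_{n+1}$. Moreover
$$
\ip{\nu'}{w}=-\ip{\nu^\ast}{A\hat x}-\|w\|^2\le-\|w\|^2 .
$$
So $t=\gamma^2/(4|\ip{\nu'}{w}|)$ satisfies $t\le1$, $\ell(tw)=0$ and $\|tw\|\le\gamma/2$. As $\ell$ is affine and $v_0=0$, the point $(tw,0)$ is a convex combination of the points $(v_i,\ell(v_i))$. It is thus a non-negative combination of the $c_i$ with total weight at least $2M$. Hence $\dist(C)\le\gamma/(4M)=\tau/12$, and we return nothing. The rule is safe.

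Now let $\hat x$ be $\eta$-accurate, and put $e=(w/\eta,1)$, so that $\|e\|\le\sqrt2$. By \eqref{eq:acc}, $\ip{\nu^\ast}{v_i}\ge-\eta^2/2$ for all $i$. Therefore
$$
\ip{e}{(v_i,\ell(v_i))}=\frac{\ip{\nu^\ast}{v_i}+\gamma^2/4}{\eta}\ge\frac{\gamma^2}{8\eta}.
$$
If $|\ell(v_i)|\le2M$, this gives $\ip e{c_i}\ge\sigma/96$. Otherwise, since the left side is positive and within $M$ of $\ell(v_i)$, we have $\ell(v_i)>2M$ and $\ip e{c_i}\ge1/4\ge\sigma/96$. Hence $\dist(C)\ge\sigma/(96\sqrt2)\ge\sigma/136$, and the answer is ``far''. Every feature of margin at least $\gamma$ has $\ip{a_i}{\nu'}\ge\gamma-\eta\ge\gamma/2$ and is returned.
\end{proof}

So gaining a factor $K$ over the line search amounts to testing separability at margin about $1/K$. In (ii), a product with $C$ or $C^T$ needs one product with $A$ or $A^T$. Any first-order method for separability, such as that of \cite{KOS}, thus yields a first-order safe rule.

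\section{Can the Exponents Be Lowered?}\label{sec:lp}

A rule or certifier has \emph{order $(\alpha,\beta)$} if, for some polynomial $P$, it has tolerance $2^{-P(m+n)}\rho^\alpha\gamma^\beta$ at every $(\rho,\gamma)$. The line search has order $(1,2)$. An algorithm on rational data is \emph{strongly polynomial} if its number of arithmetic operations and comparisons is polynomial in the dimensions, and its intermediate numbers have polynomial bit length. A strongly polynomial algorithm for linear programming has long been sought.

\begin{theorem}\label{thm:lp}
The following are equivalent.
\begin{enumerate}
\item Linear programming has a strongly polynomial algorithm.
\item Some strongly polynomial safe rule has order $(0,1)$.
\item Some strongly polynomial safe rule has order $(\alpha,\beta)$ with $\alpha<1$ or $\beta<2$.
\item Some strongly polynomial uniqueness certifier has order $(\alpha,\beta)$ with $\alpha<1$ or $\beta<2$.
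\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Let $k=12(m+1)$. Apply Theorem \ref{thm:equiv}(ii) with $\eta=\gamma/k$ and with $\rho/k$ in place of $\rho$. The resulting problem $\SEP(\sigma',\tau')$ has $\sigma'/\tau'=12k/136>\sqrt{m+1}$. It is solved by answering ``near'' exactly when some $y\in\Delta$ has $\|Cy\|_\infty\le\tau'$, which is a linear program.

$2\Rightarrow3$ is immediate. For $3\Rightarrow4$, append a rank test by Gaussian elimination.

$4\Rightarrow1$. Linear programming reduces in strongly polynomial time to deciding whether the origin lies in the convex hull of the columns of a rational matrix $B\in\mathbb Q^{d\times q}$ \cite[Section 2]{DHR}. Clear denominators, and let $U=1+\sum_{ij}B_{ij}^2$, which bounds the column norms.

Suppose the point $v$ of the hull nearest the origin is non-zero. Then $v$ is the projection of the origin onto the affine hull of some $j\le d$ linearly independent columns. If $G$ is their Gram matrix, then
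$$
\|v\|^{-2}=\one^TG^{-1}\one\le j^2U^{2(j-1)},
$$
because $\det G\ge1$ and Hadamard's inequality bounds the entries of the positive definite matrix $\operatorname{adj}G$ by $U^{2(j-1)}$. So $\dist(B/U)$ is either $0$ or at least $\sigma_0=1/(dU^d)$.

Let $c=2^{-P(m+n)}$ be the certifier's constant at the size used in Theorem \ref{thm:equiv}(i); we may take $P$ to have positive integer values. Put $\eta=\min\{\gamma,c\rho^\alpha\gamma^\beta\}$. One call distinguishes the two cases provided that
$$
\rho\gamma^2/\eta=\max\{\rho\gamma,\ \rho^{1-\alpha}\gamma^{2-\beta}/c\}\le\sigma_0/320000 .
$$
If $\beta<2$, take $\rho=1/4$ and $\gamma=(c\sigma_0/2)^J$. If $\alpha<1$, take $\gamma=1/800$ and $\rho=(c\sigma_0/2)^J$. In either case a large enough integer $J$, depending only on $\alpha$ and $\beta$, works. These numbers are computed in strongly polynomial time.
\end{proof}

Lowering one exponent slightly, even at the expense of the other and of an exponential factor in the dimension, is thus as hard as reaching order $(0,1)$.

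The theorem also bears on the comparison in \cite{FB} between the line search and orthogonal projection. If $\|\nu'\|\le2$, the line search moves $\nu'$ by at most $3/\rho$ times its distance to the dual feasible set. A method achieving a factor $2^{P(m+n)}\rho^{-\alpha}$ with $0\le\alpha<1$ would give order $(\alpha,2)$, by the proof of Theorem \ref{thm:ls}. If it were strongly polynomial, linear programming would be too.

\section{Eliminating All Zero Features Under Strict Complementarity}\label{sec:mm}

The guarantee in \cite{FB} that all zero features are eventually eliminated assumes strict complementarity. Call an input \emph{regular} if its solution is unique and every feature is either positive in the solution or has margin at least $\gamma$. \emph{Regular tolerance} is defined like tolerance, except that success is required only on regular inputs. Safety is still required on all inputs.

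In this section a rule for a given size is a finite computation tree over $\reals$, with arbitrary real constants, the operations $+,-,\times,\div$, and sign tests. Its cost is its depth. Let $\omega$ be the exponent of matrix multiplication. We use the following known result.

\begin{lemma}[Andrews {\cite[Section 3]{And}}, with Bini \cite{Bin}]\label{lem:and}
Let $C$ be a $d\times d$ matrix of variables. Suppose a division-free circuit over $\reals(t)$ computes a polynomial $G_0(C)+tG_1(C,t)$, where $G_0$ is a non-zero multiple of $\det C$. Then the circuit has $\Omega(d^\omega)$ multiplication gates, even if linear combinations are free.
\end{lemma}

Andrews bounds the number of gates below by a constant times the border rank of $k\times k$ matrix multiplication with $k=\lfloor d/4\rfloor$, and that border rank is at least $k^\omega$ by Bini's theorem. The idea of extracting matrix multiplication from a decision procedure goes back at least to \cite{BKL}.

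\begin{theorem}\label{thm:mm}
\begin{enumerate}
\item[(i)] There is a safe rule with regular tolerance $\gamma/3$ and cost $(m+n)^{\omega+o(1)}$.
\item[(ii)] Let a safe rule for $(d+4)\times(d+2)$ matrices have regular tolerance $\eta(\rho,\gamma)$. Suppose $\eta(\rho,\gamma)/(\rho\gamma^2)$ is unbounded as $\gamma\to0$ for some fixed $\rho\le1/4$, or as $\rho\to0$ for some fixed $\gamma\le1/800$. Then the rule has cost $\Omega(d^\omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $I=\{i:\ip{a_i}{\nu'}<\gamma/2\}$, and compute $\hat\nu=A_I(A_I^TA_I)^{-1}A_I^Tb-b$. Strassen's block inversion \cite{Str} does this within the stated cost, and on a Gram matrix it meets a zero pivot exactly when the matrix is singular. In that case, or if $\hat\nu$ is dual infeasible, return nothing. Otherwise apply the sphere test, which is safe.

On a regular input with $\gamma/3$-accurate $\hat x$, the set $I$ is the support of $x^\ast$, and its columns are independent by uniqueness. So $\hat\nu=\nu^\ast$ and $\sqrt{2\epsilon}\le\gamma/3$, and all zero features are returned.

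(ii) Write $t$ for the parameter that tends to zero. Let $\mathcal U$ be the open set of $d\times d$ matrices whose columns have norm less than $1$. For $C\in\mathcal U$, use \eqref{eq:gadget} with $H=\one^T$, $\theta=\mu=1$ and $\hat y=\one/(2d)$. The entries of this input are affine in $C$ with coefficients in $\reals[t]$. If $C$ has a positive null vector, Lemma \ref{lem:gadget}(b) shows that the target is never returned.

Suppose instead that $C$ is invertible, and let $z=C^{-T}\one$. For small $t$, Lemma \ref{lem:gadget}(a) applies with $\eta_0=160000\rho\gamma^2\|z\|$. Every solution then has target coordinate zero and satisfies $\|A(x^\ast-\hat x)\|\le\eta_0$. The leading $(d+1)\times(d+1)$ block of $A$ has an inverse bounded uniformly in $t$, and $\eta_0\to0$. So for small $t$ the solution is unique and its first $d+1$ coordinates are positive, which makes the input regular. By hypothesis $\eta_0\le\eta(\rho,\gamma)$ for arbitrarily small values of $t$, and for those the target is returned.

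Let $L$ be the cost of the rule. By carrying numerators and denominators separately, we may regard each test in the tree as the sign of a polynomial $G(C,t)$ computed with at most $4L$ multiplication gates. For each such $G\ne0$, write $G=t^j(G_0(C)+tG_1(C,t))$ with $G_0\ne0$. By Lemma \ref{lem:and} it suffices to show that $\det C$ divides some $G_0$.

Suppose not. Since the determinant is irreducible, it does not divide the product $\Pi$ of all the $G_0$. Consider the matrices $[\,B\ \ {-By}\,]\in\mathcal U$ with $B\in\reals^{d\times(d-1)}$ and $y>0$. The pairs $(B,y)$ form a non-empty open set. If $\Pi$ vanished on all these matrices, it would vanish for all complex $(B,y)$, and so by density on all singular matrices. The determinant would then divide $\Pi$.

Hence some $C_0\in\mathcal U$ has a positive null vector and $\Pi(C_0)\ne0$. Choose an invertible $C_1\in\mathcal U$ so close to $C_0$ that every $G_0$ has the same sign at both. For all small $t$, the two inputs follow the same path and receive the same output. This contradicts the first two paragraphs.
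\end{proof}

If $\omega>2$, no safe rule that costs a bounded number of gradient evaluations can therefore lower either exponent, even for regular inputs.

\section{One Matrix and Many Right-Hand Sides}\label{sec:fixed}

The microscopy application in \cite{FB} solves $40000$ problems with the same $A$, so work that depends only on $A$ is almost free. The preceding reductions hide their difficulty in $A$. We now move it into $b$ and obtain an unconditional bound.

Fix $A$, $\nustrict$, $\rho$ and $\gamma$. A rule runs in \emph{$R$ rounds of width $W\ge2$} if it has the following form. It keeps a list of numbers, initially the entries of $b$ and $\hat x$. Each round appends at most $W$ numbers of the form $uv$, $u/v$ or $\operatorname{sign}(v)$, where $u$ and $v$ are affine functions of the list as it stood before the round, and $u/0=0$. The output is a function of the computed signs. The affine functions may depend on the fixed data in any way.

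The line search and sphere test take $O(1)$ rounds of width $O(m+n^2)$, since a maximum can be found by pairwise comparisons. A step of projected gradient descent takes $O(1)$ rounds, as does a layer of a ReLU network trained for $A$.

Our proof counts oscillations along a curve, following Mulmuley \cite{Mul} and Telgarsky \cite{Tel}. The oscillations come from repeated folding, as in Ben-Tal and Nemirovski's approximation of the disc \cite{BN} and Yarotsky's approximation of the parabola \cite{Yar}.

\begin{lemma}\label{lem:count}
Let $\hat x$ be fixed and let $b$ be a polynomial of degree at most $2$ in $s\in[-1,1]$. For a rule with $R\ge1$ rounds of width $W$, there is a partition of $[-1,1]$ into at most $(2W)^{2R^2}$ intervals, possibly single points, on each of which the output is constant.
\end{lemma}

\begin{proof}
Let $D_j=2(2W)^j$. After $j$ rounds we maintain a partition such that, on each interval, all computed signs are constant and all listed numbers are rational functions of $s$ with a common non-vanishing denominator $Q$. All numerators, and $Q$, have degree at most $D_j$.

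Affine functions of the list have the same form. In the next round, split each interval at the roots of the numerators of the at most $W$ functions $v$, ignoring numerators that vanish identically. This makes at most $2WD_j+1\le(2W)^{j+2}$ pieces. On each piece, take as the new denominator $Q^2$ times the numerators of the non-zero divisors. All degrees are then at most $(W+2)D_j\le D_{j+1}$. The final number of intervals is at most $(2W)^{R(R+3)/2}\le(2W)^{2R^2}$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $k\ge1$ and $K=2^{8k+33}$. Suppose $\rho\le1/4$, $\gamma\le2^{-4k-18}$ and $K\rho\gamma\le1$. There is an explicit $(k+6)\times(2k+3)$ matrix $A$, with $\nustrict=e_1$, such that every safe rule for $A$ with tolerance $K\rho\gamma^2$ that runs in $R$ rounds of width $W$ satisfies
$$
R\ge\sqrt{\frac{k}{2\log_2(2W)}}\,.
$$
\end{theorem}

\begin{proof}
Let $E=\sum_{j=1}^k4^{-j}$. For $s\in[-1,1]$ put $z_0=s$ and $h=s^2-E-4^{-k}\in[-1,1]$. Consider the following $2k+1$ inequalities in $z\in\reals^k$:
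\begin{equation}\label{eq:fold}
z_j+2^{-j}\pm z_{j-1}\ge0\quad(1\le j\le k),\qquad h-\sum_{j=1}^k2^{1-j}z_j\ge0 .
\end{equation}
Divide each by $3$ and write the system as $C^Tz-H^T\theta\ge0$ with $\theta=(1,s,h)/2$. Then $\theta$ and all columns of $C$ and $H$ have norm at most $1$. Apply \eqref{eq:gadget} with $\mu=4^{-k}/15$ and $\hat y=0$. The hypotheses give $\gamma\le\mu^2/800$ and $\rho\zeta^2\le K\rho\gamma^2\le\gamma$. Neither $A$ nor $\hat x$ depends on $s$, and $b$ is quadratic in $s$.

Define $\phi_0=s$ and $\phi_j=|\phi_{j-1}|-2^{-j}$, so that $|\phi_j|\le2^{-j}$. Summing the identities $\phi_{j-1}^2=(\phi_j+2^{-j})^2$ gives
\begin{equation}\label{eq:tele}
\sum_{j=1}^k2^{1-j}\phi_j=s^2-E-\phi_k^2 .
\end{equation}
Let $s=i2^{-k}$ for an integer $i$. The integers $2^k\phi_j$ have the parity of $i$ for $j<k$, and the opposite parity for $j=k$.

If $i$ is even, then $|\phi_k|=2^{-k}$. By \eqref{eq:tele}, $z=(\phi_1,\dots,\phi_k)$ solves \eqref{eq:fold}, and $\|z\|\le1$. By Lemma \ref{lem:gadget}(a), the rule returns the target.

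If $i$ is odd, then $\phi_k=0$. Weight the inequality $z_j+2^{-j}-\operatorname{sign}(\phi_{j-1})z_{j-1}\ge0$ by $|\phi_{j-1}|=\phi_j+2^{-j}$, and the last inequality by $1/2$. For every $z$, the weighted left sides sum to
$$
\sum_{j=1}^k\big[(\phi_j+2^{-j})(z_j+2^{-j})-\phi_{j-1}z_{j-1}\big]+\frac h2-\sum_{j=1}^k2^{-j}z_j
=-s^2+\sum_{j=1}^k2^{-j}\phi_j+E+\frac h2=-\frac{4^{-k}}2 .
$$
The weights total at most $5/2$. Normalizing them gives $y\in\Delta$ with $Cy=0$ and $\theta^THy\ge4^{-k}/15=\mu$. By Lemma \ref{lem:gadget}(b), the rule does not return the target.

The output thus alternates along the $2^{k+1}+1$ points $i2^{-k}$ of $[-1,1]$. Lemma \ref{lem:count} gives $(2W)^{2R^2}>2^k$.
\end{proof}

A rule of order $(\alpha,\beta)$ with $\alpha<1$ or $\beta<2$ has tolerance $K\rho\gamma^2$ once the corresponding parameter is small enough. At polynomial width it therefore needs $\Omega(\sqrt{m/\log m})$ rounds on some matrices with $m$ rows and fewer than $2m$ columns. A poor choice of $\nustrict$ is not the cause. For the vector $y$ above we have $\|A(0,y,0)\|<2\rho$, so no unit vector has slack $2\rho$ on every feature.

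\section{Conclusions}

For normalized NNLS problems, the dual line search certifies a margin $\gamma$ from a primal suboptimality of order $\rho^2\gamma^4$. Gaining a factor over this guarantee is equivalent to testing linear separability at a corresponding margin, and lowering an exponent in strongly polynomial time is equivalent to strongly polynomial linear programming. Strict complementarity with a unique solution reduces the cost to that of matrix multiplication. Preprocessing the matrix does not allow a bounded number of rounds of polynomial width.

These bounds concern the worst input of a given accuracy. They leave room for gains on typical data and for methods that exploit the iterates of a particular solver. We do not know whether Theorem \ref{thm:fixed} is tight, nor whether lowering an exponent after preprocessing requires more than $O(mn)$ sequential operations per right-hand side.

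\end{document}
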